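# A SHORT CONVERGENCE PROOF FOR AN INERTIAL PROJECTION AND CONTRACTION METHOD, WITH THE SHARP CONDITION ON ITS WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ugwunnadi, Izuchukwu, Jolaoso, Okeke and Aremu for bilevel split variational inequalities, under their hypotheses on the operators. Their method has averaging weights $a_n$ and descent weights $b_n$. Their proof tacitly uses $\limsup a_n<1$, and the statement as printed is false without some such restriction. We show that it holds for given weights if and only if the solution of $\rho_{n+1}=a_n\rho_n+b_n$, $\rho_1=1$, tends to zero. This is automatic when $\limsup a_n<1$. Shifting the error by $\rho_n$ times a fixed vector reduces the proof to one linear recursive inequality.

**Keywords.** Bilevel split variational inequality problem; Hybrid steepest descent; Projection and contraction method; Pseudomonotone operator; Strong convergence.

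## 1. Introduction

Consider real Hilbert spaces $H_1$ and $H_2$, a closed convex set $C\subset H_1$, a bounded linear operator $B:H_1\to H_2$, and mappings $A,F:H_1\to H_1$ and $S:H_2\to H_2$. Write
$$VI(C,A):=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\},\qquad \Gamma:=\{z\in VI(C,A):Bz\in Fix(S)\},$$
where $Fix(S)$ is the set of fixed points of $S$. Ugwunnadi et al. [1] studied the bilevel split variational inequality problem (BSVIP):
$$\text{find } x^*\in\Gamma \text{ such that } \langle Fx^*,z-x^*\rangle\ge0\quad\forall z\in\Gamma. \tag{1.1}$$
Here $A$ is pseudomonotone, $F$ is strongly monotone, and $S$ is generalized demimetric [2]. The constraint is modelled on the split variational inequality of Censor et al. [3].

The method of [1] is built on the projection and contraction step of He [4] and Sun [5], which sends a point $y$ to the point $v$ given by
$$w=P_C(y-\tau Ay),\qquad d=y-w-\tau(Ay-Aw),\qquad v=y-\alpha\frac{\langle y-w,d\rangle}{\|d\|^2}\,d .$$
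For bilevel problems without the split constraint, Thong et al. [6] combined this step with Yamada's hybrid steepest descent [7] and adaptive step sizes as in Yang and Liu [8]. Tan et al. [9] gave inertial extragradient methods for the same problems. The algorithm in [1] adds inertia, a step for the split constraint and an averaging step to the scheme of [6]. Theorem 3.1 of [1] asserts that it converges strongly to the solution of (1.1).

The proof in [1] rests on a lemma of Saejung and Yotkaew [10], which develops a technique of Maingé [11]; see Aoyama and Kohsaka [12] for related abstract convergence theorems. One selects subsequences along which the error asymptotically does not decrease. One then proves a chain of limits along them, ending with $x_{n+1}-x_n\to0$, in order to control $\langle Fx^*,x^*-x_{n+1}\rangle$. The shortest alternative we know is to divide the descent term by the vanishing weight, as Sulaver [13, Lemma 2.2] does for viscosity iterations. That argument also has to carry weak limits over to $x_{n+1}$.

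The statement in [1] needs a correction. To obtain (3.16) and (3.17) there, a factor $1-a_n-\delta b_n$ is discarded. This is legitimate when $\limsup a_n<1$, but the printed hypotheses allow $a_n\to1$, and the conclusion can then fail (Example 4.1).

In this paper we simplify the proof and correct the statement by the same device. Define
$$\rho_1=1,\qquad \rho_{n+1}=a_n\rho_n+b_n, \tag{1.2}$$
and replace the error $x_n-x^*$ by $x_n-x^*+\rho_n\sigma Fx^*$, where $\sigma$ is the descent parameter. The forcing term then cancels from the error recursion. Consequently we need no lemma of Maingé or Saejung–Yotkaew type, and we never estimate $x_{n+1}-x_n$. Under the hypotheses of [1], the argument gives strong convergence whenever $\rho_n\to0$. For all other weights the assertion of [1] already fails on the real line. Thus we prove the theorem for every choice of weights for which it is true.

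## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection $P_Cy$ is the unique $w\in C$ with $\langle y-w,x-w\rangle\le0$ for all $x\in C$. Beyond this, we use only Banach's contraction principle and the basic properties of weak convergence. The terminology is as follows.

(a) $A$ is *pseudomonotone* if, for all $x,y\in H_1$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(b) $F$ is *$\beta$-strongly monotone*, with $\beta>0$, if $\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in H_1$.

(c) $S$ is *$\kappa$-generalized demimetric* if $Fix(S)\neq\emptyset$ and $\|x-Sx\|^2\le\kappa\langle x-u,x-Sx\rangle$ for all $x\in H_2$ and $u\in Fix(S)$.

(d) $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in Fix(S)$.

For continuous pseudomonotone $A$, we have Minty's description of the solution set (cf. [14]):
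$$VI(C,A)=\{z\in C:\langle Ax,x-z\rangle\ge0\ \ \forall x\in C\}. \tag{2.1}$$
The inclusion $\subset$ follows from (a). For the converse, replace $x$ by $z+t(x-z)$, divide by $t$, and let $t\downarrow0$.

If $F$ is $\beta$-strongly monotone and $L$-Lipschitz, and $0<\sigma<2\beta/L^2$, then expanding the square shows that $G:=I-\sigma F$ satisfies
$$\|Gx-Gy\|\le(1-\delta)\|x-y\|,\qquad \delta:=1-\sqrt{1-2\sigma\beta+\sigma^2L^2}\in(0,1]. \tag{2.2}$$

Our only lemma on real sequences is the simplest case of a familiar one (cf. [15]).

**Lemma 2.1.** *Let $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$, and let $M\in\mathbb R$. If $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nM$ for all $n\ge N$, then $\limsup s_n\le M$.*

*Proof.* By induction, $s_{n+1}-M\le(s_N-M)\prod_{k=N}^n(1-\gamma_k)$, and the product tends to zero. □

## 3. Main Results

We first recall the setting and the method of [1].

**Assumption 3.1.**

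- (A1) $C$ is closed and convex, and $\Gamma\ne\emptyset$.
- (A2) $A$ is pseudomonotone and $K$-Lipschitz on $H_1$, with $K>0$.
- (A3) If $z_n\in C$ and $z_n\rightharpoonup z$, then $\|Az\|\le\liminf\|Az_n\|$.
- (A4) $F$ is $\beta$-strongly monotone and $L$-Lipschitz, and $0<\sigma<2\beta/L^2$.
- (A5) $B\ne0$ is bounded and linear, $S$ is $\kappa$-generalized demimetric with $\kappa>0$, and $I-S$ is demiclosed at zero.
- (A6) $b_n\in(0,1)$, $b_n\to0$, $\sum b_n=\infty$, $0\le a_n\le1-b_n$, $0<c_n=o(b_n)$, and $0<\underline\lambda\le\lambda_n\le\overline\lambda<2/(\kappa\|B\|^2)$.

In [1] the range of $a_n$ is narrower, namely $b<a_n<1-b_n$ for some $b>0$. The last condition in (A5) is called demiclosedness of $S$ there.

Problem (1.1) has exactly one solution $x^*$. Indeed, $Fix(S)$ is the set of all $u$ satisfying the inequality in (c) for every $x$, as one sees by taking $x=u$. Together with (2.1), this shows that $\Gamma$ is closed and convex. The solutions of (1.1) are then the fixed points of the contraction $P_\Gamma G$.

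**Algorithm 3.1** ([1]). Fix $\alpha\in(0,2)$, $\tau_1>0$, $\mu\in(0,1)$, $\theta\in[0,1)$ and $x_0,x_1\in H_1$. For $n\ge1$, perform the following steps.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$.

**Step 2.** Put $y_n=x_n+\theta_n(x_n-x_{n-1})$, $w_n=P_C(y_n-\tau_nAy_n)$, and
$$\tau_{n+1}=\begin{cases}\min\Big\{\tau_n,\dfrac{\mu\|y_n-w_n\|}{\|Ay_n-Aw_n\|}\Big\},&Ay_n\ne Aw_n,\\ \tau_n,&Ay_n=Aw_n.\end{cases}$$

**Step 3.** Put $d_n=y_n-w_n-\tau_n(Ay_n-Aw_n)$ and $v_n=y_n-\alpha\eta_nd_n$, where $\eta_n=\langle y_n-w_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ if $d_n=0$.

**Step 4.** Put $u_n=v_n-\lambda_nB^*(I-S)Bv_n$ and
$$x_{n+1}=a_nx_n+(1-a_n)u_n-b_n\sigma Fu_n .$$

We need two facts about the passage from $y_n$ to $u_n$. They condense known arguments: the estimates of [1, 4, 8] and the perturbation of the test point used by Vuong [16].

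**Lemma 3.1.** *Under Assumption 3.1, let $D_n:=\|y_n-x^*\|^2-\|u_n-x^*\|^2$. Then:*

(i) *$D_n\ge0$ for all large $n$;*

(ii) *if $D_n\to0$ and $y_n\rightharpoonup z$ along a subsequence, then $z\in\Gamma$.*

*Proof.* (i) The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/K\}$, so $\tau_n/\tau_{n+1}\to1$. Fix $\nu\in(\mu,1)$ and put $r_n=y_n-w_n$. For large $n$, Step 2 gives $\|d_n-r_n\|\le\mu\frac{\tau_n}{\tau_{n+1}}\|r_n\|\le\nu\|r_n\|$. Squaring, we get
$$\|d_n\|^2+(1-\nu^2)\|r_n\|^2\le2\langle r_n,d_n\rangle. \tag{3.1}$$
In particular, $\eta_n\ge\frac12$ unless $d_n=0$. In either case,
$$m_n:=\|\eta_nd_n\|^2=\eta_n\langle r_n,d_n\rangle\ge\tfrac12\langle r_n,d_n\rangle. \tag{3.2}$$
The projection inequality for $w_n$ reads
$$\langle d_n,x-w_n\rangle\le\tau_n\langle Aw_n,x-w_n\rangle\quad\forall x\in C. \tag{3.3}$$
For $x=x^*$ the right side is nonpositive by (2.1), so $\langle d_n,y_n-x^*\rangle\ge\langle d_n,r_n\rangle$. By (c), the vector $e_n:=(I-S)Bv_n$ satisfies $\langle B^*e_n,v_n-x^*\rangle\ge\|e_n\|^2/\kappa$. Expanding the squares in Steps 3 and 4 therefore gives
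$$\begin{aligned}\|v_n-x^*\|^2&\le\|y_n-x^*\|^2-\alpha(2-\alpha)m_n,\\ \|u_n-x^*\|^2&\le\|v_n-x^*\|^2-\underline\lambda\big(2/\kappa-\overline\lambda\|B\|^2\big)\|e_n\|^2.\end{aligned} \tag{3.4}$$
This proves (i).

(ii) All limits are taken along the subsequence. By (3.4), $m_n\to0$ and $e_n\to0$. Hence $y_n-v_n=\alpha\eta_nd_n\to0$, and $d_n,r_n\to0$ by (3.1) and (3.2). Thus $Bv_n\rightharpoonup Bz$ and $w_n\rightharpoonup z$, which give $Bz\in Fix(S)$ and $z\in C$.

If $Az=0$, then $z\in VI(C,A)$. Otherwise $\liminf\|Aw_n\|>0$ by (A3). Since $\inf\tau_n>0$, for each $x\in C$ we then have
$$\xi_n:=x-\frac{\langle d_n,x-w_n\rangle}{\tau_n\|Aw_n\|^2}Aw_n\to x .$$
Inequality (3.3) says that $\langle Aw_n,\xi_n-w_n\rangle\ge0$, so $\langle A\xi_n,\xi_n-w_n\rangle\ge0$ by pseudomonotonicity. In the limit, $\langle Ax,x-z\rangle\ge0$. By (2.1), $z\in VI(C,A)$. □

**Theorem 3.1.** *Let $\{a_n\}$ and $\{b_n\}$ be as in (A6), and define $\{\rho_n\}$ by (1.2).*

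(i) *If $\rho_n\to0$, then every sequence $\{x_n\}$ produced by Algorithm 3.1 under Assumption 3.1 converges in norm to the unique solution $x^*$ of (1.1).*

(ii) *We have $\rho_n\to0$ whenever $b_n/(1-a_n)\to0$, and in particular whenever $\limsup a_n<1$.*

(iii) *If $\rho_n\not\to0$, then there are data on $H_1=H_2=\mathbb R$ satisfying Assumption 3.1, and starting points, for which $x_n\not\to x^*$.*

*Proof.* (i) Put $q=\sigma Fx^*$ and $t_n=1-a_n-\delta b_n\ge0$. With
$$g_n:=(1-a_n-b_n)(u_n-x^*)+b_n(Gu_n-Gx^*),$$
Step 4 and (2.2) give
$$x_{n+1}-x^*=a_n(x_n-x^*)-b_nq+g_n,\qquad \|g_n\|\le t_n\|u_n-x^*\|. \tag{3.5}$$
For large $n$ we have $\|y_n-x_n\|\le c_n\le b_n$, so Lemma 3.1(i) yields
$$\|x_{n+1}-x^*\|\le(1-\delta b_n)\|x_n-x^*\|+b_n(1+\|q\|).$$
By Lemma 2.1, $\{x_n\}$ is bounded, and hence so is $\{y_n\}$.

Fix $\varepsilon>0$. We claim that
$$2\langle q,x^*-y_n\rangle\le\varepsilon+D_n/\rho_n\quad\text{for all large }n. \tag{3.6}$$
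Otherwise the reverse inequality holds along a subsequence with $y_n\rightharpoonup z$. Its left side is bounded, $D_n\ge0$ and $\rho_n\to0$, so $D_n\to0$ along this subsequence. Then $z\in\Gamma$ by Lemma 3.1(ii), while $2\langle q,x^*-z\rangle\ge\varepsilon$. This contradicts (1.1).

Now shift the error by setting
$$h_n:=x_n-x^*+\rho_nq,\qquad V_n:=\|h_n\|^2+\varepsilon\rho_n .$$
For large $n$, (3.6) gives
$$\begin{aligned}\|u_n-x^*\|^2=\|y_n-x^*\|^2-D_n&\le\|y_n-x^*+\rho_nq\|^2+\varepsilon\rho_n\\&\le(\|h_n\|+c_n)^2+\varepsilon\rho_n\le V_n+\varepsilon b_n,\end{aligned}$$
where the last step holds because $\{h_n\}$ is bounded and $c_n=o(b_n)$. By (1.2) and (3.5), $h_{n+1}=a_nh_n+g_n$. Since $a_n+t_n=1-\delta b_n\le1$, convexity of the square gives, for large $n$,
$$V_{n+1}\le a_n\|h_n\|^2+t_n\|u_n-x^*\|^2+\varepsilon(a_n\rho_n+b_n)\le(1-\delta b_n)V_n+2\varepsilon b_n .$$
By Lemma 2.1, $\limsup\|h_n\|^2\le2\varepsilon/\delta$. As $\varepsilon$ is arbitrary, $h_n\to0$, and so $x_n-x^*=h_n-\rho_nq\to0$.

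(ii) For each $\varepsilon>0$ we eventually have $\rho_{n+1}\le a_n\rho_n+(1-a_n)\varepsilon$. Apply Lemma 2.1 with $\gamma_n=1-a_n\ge b_n$.

(iii) Take $C=\mathbb R$, $A=0$, $B=I$, $S=0$ and $Fx=x-2$, with $K=\kappa=\beta=L=\lambda_n=1$, $\sigma=\frac12$ and $c_n=b_n^2$. Assumption 3.1 holds and $\Gamma=\{0\}$, so $x^*=0$. Step 4 gives $u_n=0$ and $x_{n+1}=a_nx_n+b_n$. Starting from $x_0=x_1=1$, we get $x_n=\rho_n\not\to0$. □

**Remark 3.1.** Inequality (3.6) uses the known device of dividing the descent term by a vanishing weight, as in [13, Lemma 2.2], with $\rho_n$ in place of $b_n$. Scalar examples like the one in (iii) appear in [13, Proposition 5.5] for a different iteration. The passage to $h_n$ is discrete variation of constants applied to (3.5). We have not seen this shift, or the criterion $\rho_n\to0$, in earlier analyses of such methods.

## 4. Examples

We illustrate the criterion on the scalar problem from the proof of Theorem 3.1(iii), where $x_n=\rho_n$ and $x^*=0$. All calculations are exact. Throughout, $b_n=1/(n+3)$ and $\frac14<a_n<1-b_n$, so the weights meet the requirements printed in [1].

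**Example 4.1.** Let $a_n=1-2b_n$. Then $x_{n+1}-\frac12=\frac{n+1}{n+3}\big(x_n-\frac12\big)$, and hence
$$x_n=\frac12+\frac{3}{(n+1)(n+2)}\to\frac12\ne x^* .$$
This is a counterexample to the literal statement of [1, Theorem 3.1].

**Example 4.2.** Let $a_n=1-\sqrt{b_n}$. Then $a_n\to1$, so the proof in [1] does not apply. However, $b_n/(1-a_n)=\sqrt{b_n}\to0$. By Theorem 3.1, these weights give convergence for every problem satisfying Assumption 3.1.

**Example 4.3.** Let $a_n=\frac12$ for odd $n$ and $a_n=1-2b_n$ for even $n$. Now $b_n/(1-a_n)=\frac12$ at every even index. Nevertheless, $0<\rho_n\le1$ and $\rho_{n+2}\le\frac12\rho_n+b_n+b_{n+1}$, so $\rho_n\to0$ and Theorem 3.1(i) applies. The ratio condition in Theorem 3.1(ii) is therefore not necessary.

## 5. Conclusion

Under Assumption 3.1 and the condition $\rho_n\to0$, strong convergence of the method of [1] follows from one descent lemma, one weak compactness argument and a linear recursion for the shifted error. The condition $\rho_n\to0$ covers all the weights for which the original proof is valid. It cannot be weakened if convergence is to hold for all problems satisfying Assumption 3.1.
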